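\documentclass[peerreview,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A counting proof that cycle-free merging of check nodes leaves the LP decoder unchanged}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear programming (LP) decoding of binary generalized LDPC codes. Burshtein and Goldenberg showed that merging constraint nodes can only shrink the fundamental polytope, and that the polytope is unchanged if each merged set, together with its neighbors, induces a cycle-free subgraph. We prove this theorem by writing down a homogeneous linear system with one unknown per node and one equation per edge. A forest has fewer edges than nodes, so the system has a nonzero solution, and this solution shows that no fractional point is a vertex. No weights are constructed for the merged node, and there is no induction over the graph. The same argument shows that a merge can remove a point only if some cycle of the merged subgraph is fractional at all of its variable nodes.
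\end{abstract}

\section{Introduction}\label{sec:intro}

The LP decoder of Feldman, Wainwright and Karger~\cite{FWK} minimizes a linear cost over the fundamental polytope of a Tanner graph. Its performance depends on the graph, and not only on the code. Burshtein and Goldenberg~\cite{BG} proposed to improve it by merging several constraint nodes into one. Their merging theorem~\cite[Propositions 1--3]{BG}, which we regard as the main theorem of that paper, says that merging never hurts, and that it has no effect when the merged subgraphs are cycle free. Their proof constructs weights for a merged pair of nodes, verifies the marginals case by case, and then iterates along a suitable order of the nodes.

The core of the theorem is that the relaxation is exact on a forest. This fact is classical, and several proofs are known. The shortest that we know multiply the local distributions along the tree, divide by the shared marginals, and check by induction that the product has the required marginals; see Wainwright and Jordan~\cite[Proposition 4.1]{WJ} for the pairwise case. Others glue two polytopes at a time, by comparing faces~\cite{Margot,CP} or by matching the terms of rational convex combinations~\cite[Lemma 6]{ACF}. One can also argue from dual optimality~\cite[Section 6.3]{Sav}, or first identify the rational points of the polytope with codewords of graph covers~\cite{VK} and then note that every cover of a forest splits into copies of it~\cite{Kos}.

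Each of these proofs assembles global objects from local ones. We replace that step by a count of unknowns and equations (Lemma~\ref{lem:count}). All the nodes are treated at once, so there is no root, no ordering and no gluing step. Nothing is divided, so vanishing marginals need no separate treatment. Cycle-freeness is used only through the fact that a nonempty forest has fewer edges than nodes. Beyond this we need two elementary facts: a homogeneous system with fewer equations than unknowns has a nonzero solution, and a polytope is the convex hull of its vertices.

Counting constraints at a vertex is a standard technique in combinatorial optimization~\cite{LRS}. In LP decoding, Taghavi, Shokrollahi and Siegel~\cite[Corollary 5]{TSS} used it to bound the number of fractional coordinates of a vertex. The closest statement to our lemma is due to Taghavi and Siegel~\cite[Theorem 4]{TS}, who showed for plain LDPC codes that the fractional part of an LP solution contains a cycle. They deduce this from exactness on forests. We argue in the opposite direction, and for arbitrary binary constituent codes. What we offer as new is the proof, which we have not found in the literature.

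Section~\ref{sec:lp} sets up the notation. Section~\ref{sec:merge} proves the merging theorem in full and refines it to individual points. Section~\ref{sec:dist} gives a short proof of the inequalities behind the two remaining propositions of~\cite{BG}, which concern the minimum and fractional distance. Section~\ref{sec:concl} concludes.

\section{Linear programming decoding of GLDPC codes}\label{sec:lp}

Let $\cG$ be a Tanner graph with variable nodes $\cI$ and constraint nodes $\cJ$, without parallel edges or isolated nodes. A node $j\in\cJ$ has neighbor set $\cN_j$ and a constituent code $\cC_j\subseteq\{0,1\}^{\cN_j}$. We write $\bc_j$ for the restriction of a vector $\bc$ to $\cN_j$. The generalized LDPC (GLDPC) code $\cC$ consists of the binary vectors $\bc$ with $\bc_j\in\cC_j$ for all $j$. The constituent codes are linear in~\cite{BG}, but we will not need this before Section~\ref{sec:dist}.

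The fundamental polytope is
$$
\cQ=\{\bc\in\mathbb{R}^{\cI} : \bc_j\in\conv\cC_j \ \ \forall j\in\cJ\}.
$$
Here $\bc_j\in\conv\cC_j$ means that there are weights satisfying
\begin{equation}\label{eq:weights}
w_{j,\bg}\ge 0,\qquad \sum_{\bg\in\cC_j}w_{j,\bg}=1,\qquad \bc_j=\sum_{\bg\in\cC_j}w_{j,\bg}\,\bg .
\end{equation}
Given the log-likelihood ratios $\gamma_i$, the decoder minimizes $\mathrm{P}(\bc)=\sum_i\gamma_ic_i$ over $\cQ$. When $\bc\in\cC$ is transmitted, its error probability is
\begin{equation}\label{eq:pe}
P_e(\bc)=\Pr\bigl(\exists\,\tilde\bc\in\cQ:\ \tilde\bc\ne\bc,\ \mathrm{P}(\tilde\bc)\le\mathrm{P}(\bc)\bigr).
\end{equation}

An average of numbers in $[0,1]$, with positive coefficients, equals $0$ or $1$ only if all the numbers equal that value. We record this in vector form.

\begin{itemize}
\item[(A)] If $\bc$ is a convex combination, with positive coefficients, of points of the unit cube, then each of these points agrees with $\bc$ wherever $\bc$ is $0$ or $1$.
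\end{itemize}

\section{A new proof of the merging theorem}\label{sec:merge}

For $V\subseteq\cJ$, let $\cN_V=\bigcup_{j\in V}\cN_j$, let $\cG_V$ be the subgraph induced by $V\cup\cN_V$, and let $\bc_V$ be the restriction of $\bc$ to $\cN_V$. The code and the fundamental polytope of $\cG_V$ are
\begin{align*}
\cC_V&=\{\bg\in\{0,1\}^{\cN_V}:\bg_j\in\cC_j\ \ \forall j\in V\},\\
\cQ_V&=\{\bc\in\mathbb{R}^{\cN_V}:\bc_j\in\conv\cC_j\ \ \forall j\in V\}.
\end{align*}
Merging $V$ produces one node with neighbors $\cN_V$ and constituent code $\cC_V$.

A general merge is described by sets $V_1,\dots,V_s$ whose union is $\cJ$. A node which is left alone, or kept alongside a merged node, appears as a singleton. The sets may overlap, so the variant at the end of~\cite[Section IV]{BG} is included. The polytopes before and after the merge are
\begin{equation}\label{eq:QQ}
\cQ=\{\bc:\bc_{V_k}\in\cQ_{V_k}\ \ \forall k\},\qquad
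\cQ'=\{\bc:\bc_{V_k}\in\conv\cC_{V_k}\ \ \forall k\}.
\end{equation}
Define $P_e'(\bc)$ by~\eqref{eq:pe} with $\cQ'$ in place of $\cQ$.

\begin{proposition}[{\cite[Propositions 1 and 2]{BG}}]\label{prop:incl}
For every merge, $\cQ'\subseteq\cQ$, and $P_e'(\bc)\le P_e(\bc)$ for all $\bc\in\cC$.
\end{proposition}

\begin{IEEEproof}
Each $\cQ_V$ is convex and contains $\cC_V$, so it contains $\conv\cC_V$. Now apply~\eqref{eq:QQ} and~\eqref{eq:pe}.
\end{IEEEproof}

For the reverse inclusion, fix $V$ and a point $\bc\in\cQ_V$. Let $F=\{i\in\cN_V:0<c_i<1\}$, and let $T$ be the set of nodes of $V$ that have a neighbor in $F$. Following~\cite{TS}, we call the subgraph induced by $F\cup T$ the \emph{fractional subgraph} of $\bc$.

\begin{lemma}\label{lem:count}
If $\bc\in\cQ_V$ is not binary and its fractional subgraph is cycle free, then $\bc$ is not a vertex of $\cQ_V$.
\end{lemma}

\begin{IEEEproof}
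Fix weights as in~\eqref{eq:weights}. For $j\in T$ the vector $\bc_j$ is not binary, so two distinct words $\ba_j,\bb_j\in\cC_j$ have positive weight. Their difference $\bd_j=\ba_j-\bb_j$ is nonzero, and by (A) it vanishes outside $F$.

Take an unknown $x_i$ for each $i\in F$ and an unknown $t_j$ for each $j\in T$. For each edge $(i,j)$ of the fractional subgraph, impose the equation
\begin{equation}\label{eq:system}
x_i=t_j\,d_{j,i}.
\end{equation}
This subgraph is a nonempty forest, so there are fewer equations than unknowns, and there is a solution $(\bx,\bt)\ne\bzero$. Set $x_i=0$ outside $F$. Then $\bx_j=t_j\bd_j$ for $j\in T$, and $\bx_j=\bzero$ for $j\in V\setminus T$. In particular $\bx\ne\bzero$, since otherwise every $t_j$ would vanish too.

At each $j\in T$, move weight $\epsilon t_j$ from $\bb_j$ to $\ba_j$. For small $\epsilon$ of either sign the weights remain nonnegative, and they now represent $\bc+\epsilon\bx$. Thus $\bc$ is the midpoint of two distinct points of $\cQ_V$.
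\end{IEEEproof}

\begin{theorem}[{\cite[Proposition 3]{BG}}]\label{thm:main}
If each of $\cG_{V_1},\dots,\cG_{V_s}$ is cycle free, then $\cQ'=\cQ$, and $P_e'(\bc)=P_e(\bc)$ for all $\bc\in\cC$.
\end{theorem}

\begin{IEEEproof}
Let $V$ be one of the sets $V_k$. By Lemma~\ref{lem:count} every vertex of $\cQ_V$ is binary, and by (A) every binary point of $\cQ_V$ belongs to $\cC_V$. Hence $\cQ_V=\conv\cC_V$. The claims follow from~\eqref{eq:QQ} and~\eqref{eq:pe}.
\end{IEEEproof}

This completes the proof of the merging theorem. The lemma involves only fractional coordinates, so it also restricts which points can be removed when $\cG_V$ does have cycles.

\begin{proposition}\label{prop:point}
Let $V\subseteq\cJ$ be arbitrary. If the fractional subgraph of $\bc\in\cQ_V$ is cycle free, then $\bc\in\conv\cC_V$.
\end{proposition}

\begin{IEEEproof}
Write $\bc$ as a convex combination, with positive coefficients, of vertices of $\cQ_V$. By (A), the fractional subgraph of each of these vertices is contained in that of $\bc$. By Lemma~\ref{lem:count} they are all binary, and so they lie in $\cC_V$.
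\end{IEEEproof}

To remove a given output of the decoder, one must therefore merge all the constraint nodes of some cycle whose variable nodes are fractional in that output. For cuts obtained by summing rows of a parity-check matrix, this was shown in~\cite[Theorem 3]{TS}.

A single cycle can suffice. For the checks $c_1\oplus c_2\oplus c_3=0$ and $c_1\oplus c_2=0$, the polytope $\cQ$ is the triangle with vertices $(0,0,0)$, $(1,1,0)$ and $(\frac12,\frac12,1)$. At the last vertex, the system~\eqref{eq:system} has four equations and four unknowns. Merging the two checks forces $c_3=0$ and removes this vertex.

\section{Bounds on the minimum and fractional distance}\label{sec:dist}

This section is independent of Section~\ref{sec:merge}. Assume that the constituent codes are linear and that $\cC\ne\{\bzero\}$. Let $d_{\min}$ be the minimum distance of $\cC$. The fractional distance $d_{\mathrm{frac}}$ is the least weight $\sum_i c_i$ of a nonzero vertex of $\cQ$. For $r\in\cJ$ and a nonzero word $\bg\in\cC_r$, define
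\begin{equation}\label{eq:m}
m_{r,\bg}=\min\Bigl\{\sum_{i\in\cI}c_i:\ \bc\in\cQ,\ \bc_r=\bg\Bigr\},
\end{equation}
with $m_{r,\bg}=\infty$ if no such $\bc$ exists.

\begin{proposition}\label{prop:dist}
$d_{\mathrm{frac}}\le\min_{r,\bg}m_{r,\bg}\le d_{\min}$.
\end{proposition}

\begin{IEEEproof}
A nonzero codeword of least weight is nonzero on some $\cN_r$, so it is feasible in one of the problems~\eqref{eq:m}. This gives the right inequality. For the left one, write a feasible point of~\eqref{eq:m} as a convex combination, with positive coefficients, of vertices of $\cQ$. By (A) each of them equals $\bg\ne\bzero$ on $\cN_r$, and so has weight at least $d_{\mathrm{frac}}$. The same bound then holds for their average.
\end{IEEEproof}

\emph{Discussion.} Algorithm 2 of~\cite{BG} deletes the coordinates $\cN_r$ and replaces the adjacent constituent codes by cosets. By (A), the resulting program has the feasible set of~\eqref{eq:m}, with the fixed coordinates omitted. A dual feasible point of this program has value at most $m_{r,\bg}$. A primal feasible point has weight at least $m_{r,\bg}$, provided that the weight of $\bg$ is counted. (It is counted in the proof in~\cite{BG}, although not in the objective displayed there.) By Proposition~\ref{prop:dist}, the least dual value is a lower bound on $d_{\min}$, and the least primal weight is an upper bound on $d_{\mathrm{frac}}$. These are Propositions 4 and 5 of~\cite{BG}. No description of $\cQ$ by inequalities is needed. The running times stated in~\cite{BG} rest on the approximate decoder of~\cite{Bur}, and we neither use nor reprove them.

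\section{Conclusion}\label{sec:concl}

We proved the merging theorem for arbitrary binary constituent codes by comparing the numbers of edges and nodes in the fractional subgraph. The proof shows that weights for the merged node exist without producing them; when the weights themselves are wanted, the product construction of~\cite{BG,WJ} supplies them. The count also shows that only fractional cycles can make a merge remove a given point.

\begin{thebibliography}{99}

\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, pp.~954--972, 2005.

\bibitem{BG} D.~Burshtein and I.~Goldenberg, ``Improved linear programming decoding of LDPC codes and bounds on the minimum and fractional distance,'' arXiv:1012.1425, 2010.

\bibitem{WJ} M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Found. Trends Mach. Learn.}, vol.~1, pp.~1--305, 2008.

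\bibitem{Margot} F.~Margot, ``Composition de polytopes combinatoires: une approche par projection,'' Ph.D. thesis, EPFL, 1994.

\bibitem{CP} M.~Conforti and K.~Pashkovich, ``The projected faces property and polyhedral relations,'' arXiv:1305.3782, 2013.

\bibitem{ACF} M.~Aprile, M.~Conforti, Y.~Faenza, S.~Fiorini, T.~Huynh, and M.~Macchia, ``Slack matrices, $k$-products, and $2$-level polytopes,'' arXiv:2106.12829, 2021.

\bibitem{Sav} B.~Savchynskyy, ``Discrete graphical models -- an optimization perspective,'' arXiv:2001.09017, 2020.

\bibitem{VK} P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078, 2005.

\bibitem{Kos} W.~Kositwattanarerk, ``Pseudocodeword-free criterion for codes with cycle-free Tanner graph,'' arXiv:1706.06648, 2017.

\bibitem{LRS} L.~C. Lau, R.~Ravi, and M.~Singh, \emph{Iterative Methods in Combinatorial Optimization}. Cambridge University Press, 2011.

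\bibitem{TSS} M.~H. Taghavi, A.~Shokrollahi, and P.~H. Siegel, ``Efficient implementation of linear programming decoding,'' arXiv:0902.0657, 2009.

\bibitem{TS} M.~H. Taghavi and P.~H. Siegel, ``Adaptive methods for linear programming decoding,'' arXiv:cs/0703123, 2007.

\bibitem{Bur} D.~Burshtein, ``Iterative approximate linear programming decoding of LDPC codes with linear complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, pp.~4835--4859, 2009.

\end{thebibliography}

\end{document}
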